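# Worst-Case Yield of Semi-hard Triplet Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-hard mining discards an anchor–positive pair unless some candidate negative lies farther from the anchor than the positive does. No choice of margin recovers such a pair. We ask how small the fraction of surviving pairs can be when equally likely classes are embedded in $\mathbb R^k$. As $k$ and the number $N$ of candidates grow, at any relative rate, the answer is asymptotic to $(3+2\sqrt2)/(4k)$ for two classes and to $3/(2k)$ for any larger number of classes. For every $N$ the fraction is at least $(1-o(1))/k$, and for fixed $N$ the two-class constant is strictly smaller than $(3+2\sqrt2)/4$. The main tool is a dimension bound for labelled point sets that allows anchor-dependent thresholds and a sparse set of exceptional pairs.

## 1. Introduction

In metric learning, an embedding is often trained with the triplet loss, which asks that an anchor be closer to a sample of its own class than to a sample of another class [1]. Write $\Delta$ for the anchor–negative distance minus the anchor–positive distance. Semi-hard mining [2] keeps the triplets with $0<\Delta<\alpha$, where $\alpha$ is the margin. Kimura [3] studied the probability $P_{\rm sh}(\alpha)$ of this event through the first three cumulants of $\Delta$. His Gaussian leading term tends to $\Phi(\mu_\Delta/\sigma_\Delta)$ as $\alpha\to\infty$, where $\mu_\Delta$ and $\sigma_\Delta^2$ are the mean and variance of $\Delta$. For equally likely classes and Euclidean distance this limit is at least $1/2$, because $2\mu_\Delta$ is an average of energy distances [4]. This suggests that a large margin always makes about half of the data usable. We ask what fraction is actually guaranteed.

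It is known that distances can point to the wrong class, a phenomenon called anti-learning [5]. Bleakley and Ramdas [6] showed that the nearest-neighbour rule with one example per class, whose accuracy without ties is $\mathbb P(\Delta>0)$, can be worse than chance even on the line. We know of no earlier determination of the worst case as a function of the dimension. The closest geometric work concerns two sets of $n$ points in which every within-set distance exceeds every between-set distance. Such sets require dimension linear in $n$, and dimension $3n/2$ suffices [7, 8]; see also [9]. Results of this kind do not settle the question for distributions, where each anchor has its own threshold and some pairs fall on the wrong side of it.

Let $y_C(k,N)$ be the smallest possible probability, over $C$ classes in $\mathbb R^k$, that a pair finds a semi-hard negative among $N$ candidates at some margin. We prove that

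$$k\,y_C(k,N)\longrightarrow\kappa_C:=\begin{cases}(3+2\sqrt2)/4=1.457\ldots,&C=2,\\ 3/2,&C\ge3,\end{cases}\qquad\text{as }k,N\to\infty .$$

For two classes, the condition $N\to\infty$ is necessary. For fixed $N$, including the case $N=1$ of [3, 6], we place the constant between $1$ and $\kappa_C$ but do not determine it.

## 2. Preliminary

Let $f:\mathcal X\to\mathbb R^k$ be an embedding, and let $P_1,\dots,P_C$ be the laws of the embedded samples in the $C\ge2$ classes. Choose a label $c$ uniformly. Given $c$, draw independently an anchor $U$ and a positive $U'$ from $P_c$, and negatives $Z_1,\dots,Z_N$ from the uniform mixture of the other classes. Put

$$\Delta_j=\|U-Z_j\|-\|U-U'\|,\qquad P^{(N)}_{\rm sh}(\alpha)=\mathbb P(0<\Delta_j<\alpha\text{ for some }j\le N).$$

We write $Z=Z_1$, $\Delta=\Delta_1$ and $P_{\rm sh}=P_{\rm sh}^{(1)}$. The semi-hard loss is $\mathcal L_{\rm semi}(\alpha)=\mathbb E[(\alpha-\Delta)1_{\{0<\Delta<\alpha\}}]$.

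Call $\sup_\alpha P_{\rm sh}^{(N)}(\alpha)$ the *yield*. To exclude collapsed embeddings we assume $\mathbb P(\Delta=0)=0$, as holds in [3], where $\Delta$ has a density. Let $y_C(k,N)$ be the infimum of the yield over such laws. Then

$$y_C(k,N)=\inf\ \mathbb P\big(\max_j\Delta_j\ge0\big),\tag{1}$$

where the infimum is over *all* laws $P_1,\dots,P_C$. Indeed, the probability in (1) equals the yield when there are no ties. Adding small Gaussian noise removes ties, and it raises the probability of this closed event by an arbitrarily small amount at most, by the portmanteau theorem.

Points always carry their labels. We write $D_{uv}=D(u,v)=\|u-v\|^2$ and $M[z]=z^\top Mz$. For a finite family of points with labels $1$ and $2$, put $\sigma_u=1$ and $\sigma_u=-1$ respectively, and $s(z)=\sum_u\sigma_uz_u$. For real numbers $t_u$, define

$$K_{uv}=\sigma_u\sigma_v\Big(\frac{t_u+t_v}2-D_{uv}\Big).$$

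Expanding $D_{uv}$ shows that

$$\operatorname{rank}K\le k+2,\qquad K[z]=2\Big\|\sum_u\sigma_uz_u\,u\Big\|^2\quad\text{if }s(z)=0.\tag{2}$$

We use three standard facts.

- A graph with $n$ vertices and average degree $\bar d$ has an independent set of size at least $n/(1+\bar d)$ (Turán).
- At most $k+1$ vectors in $\mathbb R^k$ have pairwise negative inner products [10].
- A symmetric matrix with nonpositive off-diagonal entries has a nonnegative eigenvector for its least eigenvalue (Perron–Frobenius). It is therefore positive definite if its form is positive on nonzero nonnegative vectors. In that case its inverse has nonnegative entries [11].

## 3. Main Results

We begin with two lemmas. The first is a matrix form of Balla's bound for spherical codes with small positive inner products [12].

**Lemma 3.1.** *Let $A$ be a symmetric $m\times m$ matrix with nonnegative entries and zero diagonal. Let $\theta\ge\max(1,\|A\|)$ and $0\le\delta<1$. If at most $j$ eigenvalues of $A$ exceed $1+\delta$, then at most $(m/2+2j\theta^3)/(1-\delta^2)$ eigenvalues are at least $1-\delta$.*

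*Proof.* Consider

$$h(x)=2+3x-x^3=(1+x)^2(2-x)=4-(x-1)^2(x+2).$$

Since $\operatorname{tr}A=0$ and $\operatorname{tr}A^3\ge0$, we have $\operatorname{tr}h(A)\le2m$. An eigenvalue in $[1-\delta,1+\delta]$ contributes at least $4(1-\delta^2)$ to this trace. A smaller one contributes at least $0$, and a larger one at least $-\theta^3$. So the interval contains at most $(2m+j\theta^3)/(4-4\delta^2)$ eigenvalues. Add $j$. ∎

The second passes from distributions to finite sets. This use of Turán's theorem goes back to Katona [13].

**Lemma 3.2.** *Suppose that, as $k\to\infty$, two i.i.d. points satisfy a symmetric relation with probability at most $(\lambda+o(1))/k$. Let $m>0$ and $m\lambda<1$. For every sufficiently large fixed integer $\Lambda$, a sample of $\Lambda k$ points contains $\lceil mk\rceil$ pairwise unrelated points with probability bounded away from zero.*

*Proof.* Choose $\lambda<\lambda'<1/m$, and $\Lambda$ with $\Lambda/(1+\Lambda\lambda')>m$. By Markov's inequality, the graph of related pairs has average degree at most $\Lambda\lambda'$ with probability at least $1-\lambda/\lambda'-o(1)$. Apply Turán's theorem. ∎

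The upper bounds come from explicit configurations. The two-class one is an unbalanced version of the known $3n/2$ bound [7], and we claim no novelty for it.

**Proposition 3.3.** *As $k\to\infty$, $y_C(k,N)\le(\kappa_C+o(1))/k$ uniformly in $N$ and $C$.*

*Proof.* We construct finite classes with $D_{uv}\ge2$ for distinct points of one class and $D_{uv}<2$ across classes. Under uniform laws, $\max_j\Delta_j\ge0$ then holds only if $U=U'$.

For $C=2$, write $k=\ell+m-1$. Let the first class be $\{\pm e_1,\dots,\pm e_\ell\}$. Let the second be a centred regular simplex with $m$ vertices and squared edge length $2$ in the orthogonal complement. Its squared radius is $1-1/m$, so $D_{uv}=2-1/m$ across classes. Now $\mathbb P(U=U')=\frac12(\frac1{2\ell}+\frac1m)$, which is $(\kappa_2+o(1))/k$ when $2\ell/m\to\sqrt2$.

For general $C$, put $\ell=\lfloor(k+1)/3\rfloor$. Take $v_1,\dots,v_\ell\in\mathbb R^{\ell-1}$ with $\langle v_i,v_j\rangle=1_{\{i=j\}}-1/\ell$, and pairwise non-parallel unit vectors $w_1,\dots,w_C\in\mathbb R^2$. Choose distinct numbers $a_c$ slightly below $1/\sqrt2$, and put $b_c=(1-a_c^2)^{1/2}$. Class $c$ consists of the $2\ell$ points

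$$(a_cv_i,\ \pm b_c\,e_i\otimes w_c)\in\mathbb R^{\ell-1}\oplus(\mathbb R^\ell\otimes\mathbb R^2),\qquad 1\le i\le\ell .$$

Points with different indices $i$ and labels $c,c'$ have squared distance $2-(a_c-a_{c'})^2/\ell$. Distinct points with the same index and label have squared distance $4b_c^2>2$. For the same index and different labels, the squared distance tends to $1\pm\langle w_c,w_{c'}\rangle<2$ as $a_c,a_{c'}\to1/\sqrt2$. Hence $y_C(k,N)\le1/(2\ell)$. ∎

The matching lower bound rests on the next proposition. In the application, $t_u^-$ is a high quantile of the squared distances from $u$ to negatives, and $t_u^+$ is a low quantile of those to positives.

**Proposition 3.4.** *Fix $\beta>0$ and let $n\to\infty$. Let $V=V_1\sqcup V_2$ be a labelled family of $n$ points in $\mathbb R^k$ with $|V_1|,|V_2|\ge\beta n$. Suppose there are numbers $t_u^-<t_u^+$ and a graph $H$ on $V$ of maximum degree $o(n)$ such that the following hold for distinct $u,v$.*

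*(a) $D_{uv}\ge\min(t_u^-,t_v^-)$ if the labels agree, and $D_{uv}\le\min(t_u^+,t_v^+)$ if they differ.*

*(b) If $uv\notin H$, then $D_{uv}\ge\max(t_u^+,t_v^+)$ if the labels agree, and $D_{uv}\le\min(t_u^-,t_v^-)$ if they differ.*

*Then*

$$k\ \ge\ \min(|V_1|,|V_2|)+\tfrac12\max(|V_1|,|V_2|)-o(n).$$

The idea is to make the off-diagonal entries of $K$ negative by a perturbation along $H$. A Perron–Frobenius argument, like the one used for Rankin's theorem in [14], then gives full rank on one class, and Lemma 3.1 gives half rank on the other. The perturbation must be small in a basis that itself depends on the perturbation, so we choose it by a fixed-point argument.

*Proof.* Let $\eta n$ be one more than the maximum degree of $H$, so $1/n\le\eta\to0$. Implied constants depend only on $\beta$, and $n$ is large.

*Step 1: geometry.* Given $u$, choose distinct $v,v'$ in the other class so that $u,v,v'$ are pairwise non-adjacent. By (b), $D_{uv},D_{uv'}\le t_u^-$ and $t_v^+\le D_{vv'}\le4t_u^-$. By (a) applied at $v$, the class of $u$ lies within distance $3\sqrt{t_u^-}$ of $u$.

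Let $u'\neq u$ be a non-neighbour of $u$ in its own class. Then $t_u^+\le D_{uu'}\le9t_u^-$, so by (a) the other class lies in the same ball. The diameter of $V$ is thus positive and at most $6\sqrt{t_u^-}$. Scaling it to $1$ gives

$$1/36\le t_u^-<t_u^+\le1\quad\text{for all }u.$$

Let $\nu$ be a probability vector on the class opposite to $u$, with barycentre $\bar v$. By (a) and (b),

$$\|u'-u\|^2\ge t_{u'}^+\ge\sum_v\nu_vD_{u'v}=\|u'-\bar v\|^2+\frac12\sum_{v,v'}\nu_v\nu_{v'}D_{vv'}\ge\|u'-\bar v\|^2+\frac{1-\|\nu\|^2}{72}.$$

Since $\|u'-u\|^2-\|u'-\bar v\|^2\le2\|u-\bar v\|$, we obtain

$$\|u-\bar v\|\ge(1-\|\nu\|^2)/144.\tag{3}$$

Write $t_u^\pm=t_u\pm\gamma_u$, form $K$ with these $t_u$, and put

$$R_{uv}=\tfrac14\big(|t_u-t_v|+\gamma_u+\gamma_v\big).$$

The entries of $R$ are positive and satisfy $R_{uv}\le R_{uw}+R_{wv}$. Also $R[z]\le0$ when $\sum z_u=0$, so $R$ has at most one positive eigenvalue.

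Both $\max(t_u^+,t_v^+)-\frac{t_u+t_v}2$ and $\frac{t_u+t_v}2-\min(t_u^-,t_v^-)$ lie in $[R_{uv},4R_{uv}]$. Hence, for $u\ne v$,

$$K_{uv}+R_{uv}\le5R_{uv}1_{\{uv\in H\}},\qquad K_{uu}+R_{uu}\le1.\tag{4}$$

*Step 2: weights.* Choose $u_0$ and $r>0$, with $r$ as small as possible, so that $B=\{v:R_{u_0v}\le r\}$ has at least $(1-\beta/2)n$ elements. Then $B$ contains at least $\beta n/2$ points of each class. Put $g_u=\max(1,R_{u_0u}/r)$. We claim that

$$R_{uv}\le2r\,g_ug_v,\qquad\sum_v\frac{R_{uv}}{g_v}\ge\frac{\beta}{12}\,nr\,g_u.\tag{5}$$

The first bound follows from the triangle inequality. For the second, if $g_u\ge2$, every $v\in B$ has $g_v=1$ and $R_{uv}\ge rg_u/2$. If $g_u<2$, the minimality of $r$ gives at least $\beta n/2$ points $v$ with $R_{uv}\ge r$, and these satisfy $rg_v\le2r+R_{uv}\le3R_{uv}$. This proves (5).

Normalise the weights $1/g_u$ to have sum $1$ on each class, and call the resulting vector $\omega$. Then $s(\omega)=0$ and $\omega_u\asymp1/(ng_u)$. By (2), (4) and (5),

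$$\beta r/12\le R[\omega]\le(K+R)[\omega]\le O(1/n)+O(\eta r).$$

So $r=O(1/n)$. Consequently the compact convex set

$$\mathcal F=\big\{\xi\in\mathbb R^V:\ 0<\xi_u\le g_u/\sqrt{\eta n},\ \ \xi_u\xi_v\ge R_{uv}\text{ for all }u,v\big\}$$

contains $\sqrt{2r}\,g$ and is nonempty.

*Step 3: the perturbation.* For $\xi\in\mathcal F$, define a positive definite matrix $Q$ by

$$Q[z]=5\sum_{uv\in H}(\xi_uz_u-\xi_vz_v)^2+\sum_u\xi_u^2z_u^2\ \le\ 10\eta n\sum_u\xi_u^2z_u^2.\tag{6}$$

Put $L=K+Q$ and $M=L+R$. By (4), both have nonpositive off-diagonal entries, and $M_{uu}\le11g_u^2$. By (2), $L$ is positive definite on the hyperplane $s=0$.

Say that $\xi$ has *type $i$* if $L[\omega]>0$ for every probability vector $\omega$ giving mass at least $1/2$ to $V_i$. Each type is an open condition on $\xi$.

Every $\xi$ has at least one type. This is clear if $L$ is positive definite. Otherwise there is a probability vector $q$ with $Lq=\lambda q$ and $\lambda\le0$. If a probability vector $\omega$ has $L[\omega]\le0$, then the form is nonpositive on the whole segment from $\omega$ to $q$. That segment avoids $s=0$. So all such $\omega$ lie strictly on the same side of this hyperplane, as required.

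*Step 4: elimination.* Suppose that $\xi$ has type 2; the other case is symmetric. Since $M[\omega]\ge L[\omega]$ for $\omega\ge0$, the $V_2$ block of $M$ is positive definite.

Fix an order on $V_2$. Let $J_u$ be the set of predecessors of $u$ if $u\in V_2$, and let $J_u=V_2$ if $u\in V_1$. Define

$$\omega_u=e_u+b_u,\qquad b_u=-(M_{J_uJ_u})^{-1}M_{J_uu}\ge0,$$

with $b_u$ supported on $J_u$. Then $M\omega_u$ vanishes on $J_u$. For $u\ne v$, it follows that $\omega_v^\top M\omega_u=0$ unless $u,v\in V_1$, in which case $\omega_v^\top M\omega_u=(M\omega_u)_v\le0$. Also

$$S_u:=M[\omega_u]=(M\omega_u)_u\le11g_u^2 .$$

Let $\nu_0$ be the uniform probability vector on $B\cap V_2$, so that $0<M[\nu_0]=O(1/n)$. Put $s_u=s(\omega_u)$. If $s_u\le0$, then $S_u>0$ by the type assumption. If $s_u>0$, then $u\in V_1$, and $\nu=b_u+s_u\nu_0$ is a probability vector on $V_2$ with $\|\nu\|^2\le\max_v\nu_v\le1-s_u/2$. By (2) and (3),

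$$S_u+s_u^2M[\nu_0]=M[e_u+\nu]\ge K[e_u+\nu]\ge2(s_u/288)^2 .$$

Thus, in all cases, $S_u>0$ and $\max(s_u,0)=O(\sqrt{S_u})$.

Let $\Omega$ be the invertible matrix with columns $\omega_u/\sqrt{S_u}$, and write $\widehat G=\Omega^\top G\Omega$ for any matrix $G$. We have shown that $\widehat M=I-A$, where $A$ is nonnegative, has zero diagonal, and vanishes outside the $V_1$ block.

Take a unit vector $z\ge0$. Put $\omega=\Omega z$ and $a=\max(s(\omega),0)=O(\sqrt n)$. The vector $\omega+a\nu_0$ is nonnegative and has $s\le0$, so $L[\omega+a\nu_0]\ge0$. Therefore

$$\widehat R[z]\le R[\omega+a\nu_0]\le M[\omega+a\nu_0]=1-A[z]+2a\,\omega^\top M\nu_0+a^2M[\nu_0].$$

Only the columns of $\Omega$ indexed by $V_2$ contribute to $\omega^\top M\nu_0$. They are orthonormal for the $V_2$ block of $M$, so Cauchy–Schwarz gives $\omega^\top M\nu_0\le M[\nu_0]^{1/2}$. Hence $A[z]+\widehat R[z]=O(1)$. Both matrices have nonnegative entries, so

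$$\|A\|=O(1),\qquad\|\widehat R\|=O(1).\tag{7}$$

In particular, $p=p_2:=\Omega\mathbf 1$ satisfies $M[p]\le n$ and

$$R[p]=O(n),\qquad p_u\ge1/(4g_u)\ \text{ for all }u.\tag{8}$$

The vector $p_2$ depends continuously on $\xi$ on the set of type 2. Define $p_1$ likewise on the set of type 1.

*Step 5: the fixed point.* Let $\chi_1,\chi_2$ be a continuous partition of unity on $\mathcal F$ subordinate to these two open sets, and put $p=\chi_1p_1+\chi_2p_2$. If $\xi$ has both types, then $L$ and $M$ are positive definite, and convexity gives $R[p]\le M[p]\le n$. So (8) holds throughout $\mathcal F$. Define the continuous map

$$F(\xi)=\frac{2Rp}{\sqrt{R[p]}} .$$

We check that $F(\xi)\in\mathcal F$. The triangle inequality gives

$$\|p\|_1R_{uv}\le(Rp)_u+(Rp)_v,\qquad R[p]\le2\|p\|_1\min_w(Rp)_w .$$

Hence $R_{uv}R[p]\le4(Rp)_u(Rp)_v$, which says $F_uF_v\ge R_{uv}$. Next, (5) and (8) give

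$$(Rp)_u\le2r\,g_u\langle g,p\rangle,\qquad R[p]\ge\frac\beta{48}\,nr\,\langle g,p\rangle .$$

So $F_u=O(g_u\sqrt{R[p]}/n)=O(g_u/\sqrt n)$, which is below $g_u/\sqrt{\eta n}$ for large $n$.

By Brouwer's theorem, $F$ has a fixed point $\xi$. By symmetry, assume $\chi_2(\xi)\ge1/2$. Then $\xi$ has type 2, and

$$\langle\xi,p_2\rangle\le2\langle\xi,p\rangle=4\sqrt{R[p]}=O(\sqrt n).$$

*Step 6: counting eigenvalues.* Work at this fixed point and put $\delta=\sqrt\eta$. By (6) and the nonnegativity of $\Omega$,

$$\operatorname{tr}\widehat Q^{1/2}\le\sum_u(\widehat Q_{uu})^{1/2}\le\sqrt{10\eta n}\,\langle\xi,p_2\rangle=O(n\sqrt\eta).$$

So only $O(n\eta^{1/4})=o(n)$ eigenvalues of $\widehat Q$ exceed $\delta$.

The matrix $\widehat R$ has nonnegative trace and at most one positive eigenvalue. By (7), it has $O(1/\delta)$ eigenvalues below $-\delta$. Since $\widehat L$ has at most one negative eigenvalue, $I-A=\widehat L+\widehat R$ has $O(1/\delta)=O(\sqrt n)$ eigenvalues below $-\delta$.

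Lemma 3.1, applied to the $V_1$ block, now shows that at most $|V_1|/2+o(n)$ eigenvalues of $A$ are at least $1-\delta$. Hence there is a subspace of dimension at least $|V_2|+|V_1|/2-o(n)$ whose unit vectors satisfy

$$(I-A)[z]>\delta,\qquad\widehat Q[z]\le\delta,\qquad\widehat R[z]\le0 .$$

On this subspace $\widehat K=(I-A)-\widehat R-\widehat Q$ is positive definite. The rank bound in (2) completes the proof. ∎

**Theorem 3.5.** *As $\min(k,N)\to\infty$, uniformly in $C\ge2$,*

$$y_C(k,N)=\frac{\kappa_C+o(1)}k .$$

*Proof.* Proposition 3.3 gives the upper bound. For the lower bound, consider any sequence of models with $k,N\to\infty$ and $y:=\mathbb P(\max_j\Delta_j\ge0)\le2/k$. We may assume that $C=2$ throughout or that $C\ge3$ throughout. Since $y$ is nondecreasing in $N$, we may also assume $N\le k$.

Put $\varepsilon=N^{-1/2}$, and let $\mathbb P_u$ denote probability given the labelled anchor $U=u$. Define the quantiles

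$$t_u^-=\max\{t:\mathbb P_u(D(u,Z)\ge t)\ge\varepsilon\},\qquad t_u^+=\min\{t:\mathbb P_u(D(u,U')\le t)\ge\varepsilon\}.$$

They satisfy

$$\mathbb P_u(D(u,Z)>t_u^-)\le\varepsilon,\qquad\mathbb P_u(D(u,U')<t_u^+)\le\varepsilon.\tag{9}$$

Let $y(u)=\mathbb P_u(\max_j\Delta_j\ge0)$ and $b(u)=\mathbb P_u(D(u,Z)\ge t_u^+)$. Conditional independence gives

$$y(u)\ge(1-e^{-N\varepsilon})\,\mathbb P_u(D(u,U')\le t_u^-),\qquad y(u)\ge\frac\varepsilon2\min\{1,Nb(u)\}.\tag{10}$$

Call $u$ *regular* if $b(u)<1/N$. A regular point has $b(u)<\varepsilon$, and hence $t_u^-<t_u^+$. By (10), it also has $b(u)\le2y(u)/\sqrt N$. Again by (10), the anchor is irregular with probability at most $2y/\varepsilon=o(1)$.

For distinct labels $c,c'$, take independent $X,X'\sim P_c$ and $Y\sim P_{c'}$, and put

$$a_c=\mathbb P(D(X,X')\le t_X^-),$$

$$e_{cc'}=\mathbb P(X\text{ irregular})+\mathbb P(D(X,Y)>t_X^-)+k\,\mathbb P(X\text{ regular},\ D(X,Y)>t_X^+).$$

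The average of $ka_c$ is at most $ky+o(1)$. The average of $e_{cc'}$ is at most some positive $\bar e\to0$.

If $C=2$, select both labels. If $C\ge3$, select a triple of labels minimising $\frac k3\sum a_c+\bar e^{-1/2}\sum e_{cc'}$, with sums taken within the triple. This minimum is at most the average over triples, which is at most $ky+o(1)$. In both cases, the selected labels have $e_{cc'}=o(1)$, and the mean of their $ka_c$ is at most $ky+o(1)$. Pass to a subsequence on which $ka_c\to\lambda_c<\infty$ for each selected label.

Fix numbers $m_c>0$ with $m_c\lambda_c<1$. We claim that any two selected labels satisfy

$$\min(m_c,m_{c'})+\tfrac12\max(m_c,m_{c'})\le1.\tag{11}$$

Sample $\Lambda k$ points from each of the two classes, with $\Lambda$ a large constant. Relate two points of one class if $D_{uv}\le\min(t_u^-,t_v^-)$. In class $c$ this has probability at most $a_c$. By Lemma 3.2 and independence, with probability bounded away from zero the two samples contain unrelated sets of sizes $\lceil m_ck\rceil$ and $\lceil m_{c'}k\rceil$.

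Let $H$ consist of the pairs that violate the inequalities in (b). By (9), the bounds on $e_{cc'}$ and $e_{c'c}$, and Markov's inequality, with probability tending to one there are only

- $o(k)$ irregular points,
- $o(k)$ pairs $(u,v)$ with different labels, $u$ regular and $D_{uv}>t_u^+$, and
- $o(k^2)$ edges of $H$.

Fix a sample with all these properties. From the two unrelated sets, delete the irregular points and one endpoint of each pair of the second kind. Deleting $o(k)$ further points makes the maximum degree of $H$ equal to $o(k)$. The remaining points satisfy the hypotheses of Proposition 3.4, which gives (11).

Number the selected labels so that $m_c$ is nonincreasing. Then $m_1/2+m_2\le1$, and Cauchy–Schwarz gives, in the two cases,

$$\frac12\Big(\frac1{m_1}+\frac1{m_2}\Big)\ge\frac12\Big(\frac1{\sqrt2}+1\Big)^2=\frac{3+2\sqrt2}4,$$

$$\frac13\sum_{c=1}^3\frac1{m_c}\ge\frac13\Big(\frac1{m_1}+\frac2{m_2}\Big)\ge\frac13\Big(\frac1{\sqrt2}+\sqrt2\Big)^2=\frac32 .$$

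Letting $1/m_c\downarrow\lambda_c$ shows that $\liminf ky\ge\kappa_C$. ∎

**Corollary 3.6.** *Theorem 3.5 also holds for embeddings into the unit sphere of $\mathbb R^k$.*

*Proof.* Only the upper bound needs an argument. Shrink a configuration from Proposition 3.3 in $\mathbb R^{k-1}$ and lift it by $x\mapsto(x,\sqrt{1-\|x\|^2})$. At a small enough scale, all its strict distance comparisons persist. Small noise on the sphere removes ties. ∎

**Corollary 3.7.** *Consider a batch of $\lfloor bk\rfloor$ independent pairs, each with its own $N$ negatives, where $b>0$ is fixed. Over laws without ties, the supremum of the probability that the batch has no semi-hard triplet at any margin is $e^{-\kappa_Cb}+o(1)$ as $k,N\to\infty$.*

*Proof.* The supremum equals $(1-y_C(k,N))^{\lfloor bk\rfloor}$. ∎

We finally turn to bounded $N$. The order $1/k$ persists, but for two classes the configuration of Proposition 3.3 is no longer asymptotically optimal.

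**Theorem 3.8.**

*(i) For all $k$, $N$ and $C$, $y_C(k,N)\ge1/(2k+2)$.*

*(ii) As $k\to\infty$, $y_C(k,N)\ge(1-o(1))/k$ uniformly in $N$ and $C$.*

*(iii) There is an absolute constant $c_0>0$ such that $\limsup_k k\,y_2(k,N)\le\kappa_2-c_0/N$ for every fixed $N$.*

*Proof.* For (i) and (ii) it suffices to take $N=1$. The probability $\pi=\mathbb P(\Delta\ge0)$ is an average over pairs of classes, so we may also take $C=2$. Let $X,X'\sim P_1$ and $Y,Y'\sim P_2$ be independent.

(i) Take $n$ independent copies of $X-Y$ and join those with nonnegative inner product. Independent sets have size at most $k+1$, so the average degree is at least $n/(k+1)-1$. Taking expectations and letting $n\to\infty$ gives $\mathbb P(\langle X-Y,X'-Y'\rangle\ge0)\ge1/(k+1)$. Now

$$2\langle X-Y,X'-Y'\rangle=[D(X,Y')-D(X,X')]+[D(Y,X')-D(Y,Y')].$$

The probabilities that the two brackets are nonnegative sum to $2\pi$. Hence $2\pi\ge1/(k+1)$.

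(ii) Suppose that $\pi\le\lambda/k$ for infinitely many $k$, with $0<\lambda<1$ fixed. We first reduce to bounded laws. Let $\rho$ be a median of $\|X-Y\|$. Some closed ball of radius $\rho$ has $P_2$-mass at least $1/2$. If the anchor and positive lie in a ball, and the negative lies outside the concentric ball of three times the radius, then $\Delta>0$.

Applying this twice shows that a ball of radius $9\rho$ has mass $1-O(1/k)$ under both laws. In particular $\rho>0$, since otherwise $\Delta=0$ with probability near one. Condition both laws on this ball, which multiplies $\pi$ by at most $1+O(1/k)$. We still have $\mathbb E D(X,Y)\ge\rho^2/3$. After scaling so that $\mathbb ED(X,Y)=1$, all distances are bounded by an absolute constant.

Put $W(u,v)=\sigma_u\sigma_v(1-D_{uv})$ and

$$\Gamma=D(U,Z)-D(U,U')=W(U,Z)+W(U,U').$$

Since $\mathbb E\Gamma=\|\mathbb EX-\mathbb EY\|^2\ge0$, we have $\mathbb E|\Gamma|\le2\mathbb E\max(\Gamma,0)=O(1/k)$. Comparing both $D(X,Y)$ and $D(X',Y')$ with $D(X,X')$, and using Jensen's inequality, gives $\mathbb E|D(X,Y)-1|=O(1/k)$. The bound on $\mathbb E|\Gamma|$ transfers this estimate to pairs within a class. Thus $\mathbb E|W(U,U^*)|=O(1/k)$, where $U^*$ is an independent copy of the labelled point $U$.

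Call $u$ *typical* if $\mathbb E|W(u,U^*)|\le k^{-0.9}$. This has probability $1-o(1)$. Put $\tau=k^{-0.8}$, and relate $u$ and $v$ if $W(u,v)>\tau$. Given a typical anchor, the two summands of $\Gamma$ are independent, and each lies in $[-\tau,\tau]$ with probability at least $1-2k^{-0.1}$. If one lies in this interval and the other exceeds $\tau$, then $\Delta>0$. The two such events are disjoint, so

$$\pi\ge(2-o(1))\,\mathbb P(U\text{ typical},\ W(U,U^*)>\tau).$$

Two independent typical points are therefore related with probability at most $(\lambda/2+o(1))/k$. Fix $2<m<2/\lambda$. By Lemma 3.2, a sample of $\Lambda k$ typical points contains $\lceil mk\rceil$ unrelated points with probability bounded away from zero. In this sample $\sum_{u\ne v}|W(u,v)|$ has mean $O(k)$. So, with probability tending to one, only $o(k)$ rows of $W$ have absolute off-diagonal sum above $k^{0.2}$. Delete the corresponding points from the unrelated set.

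On the remaining $mk-o(k)$ points, write $W-\tau\mathbf 1\mathbf 1^\top=(1-\tau)(I-A)$. Then $A$ is nonnegative with zero diagonal, and $\|A\|=O(k^{0.2})$. By (2), $I-A$ has rank at most $k+3$ and at most two negative eigenvalues. Lemma 3.1 with $\delta=0$ gives $k+3\ge mk/2-o(k)$, contradicting $m>2$.

(iii) Write $k=\ell+m+4r$. In the orthogonal complement of $e_1,\dots,e_\ell$, choose vectors $q_1,\dots,q_m$, $v_1,\dots,v_{3r}$ and $w_1,\dots,w_r$ with the following inner products, where $i\ne i'$ and $j$ is arbitrary:

$$\|q_i\|^2=1-2\epsilon,\qquad\|v_i\|^2=1-\epsilon,\qquad\|w_i\|^2=1,$$

$$\langle q_i,q_{i'}\rangle=-2\epsilon,\qquad\langle v_i,v_{i'}\rangle=-\epsilon/2,\qquad\langle w_i,w_{i'}\rangle=-\epsilon,$$

$$\langle q_i,v_j\rangle=-\epsilon,\qquad\langle w_i,v_j\rangle=\epsilon,\qquad\langle w_i,q_j\rangle=2\epsilon .$$

Such vectors exist for small $\epsilon>0$, because the Gram matrix is close to the identity.

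Class 1 consists of the *old* points $\pm e_i$ and the *new* points $v_i+\epsilon^2w_{\lceil i/3\rceil}$. Class 2 consists of the old points $q_i$ and the new points $v_i-\epsilon^2w_{\lceil i/3\rceil}$. Use uniform laws. Put $G(u,u')=\sigma_u\sigma_{u'}(D(u,u')-2+\epsilon-2\epsilon^4)$. Direct expansion gives these values for distinct points:

| Pair | $G$ |
|---|---|
| both old | at least $\epsilon-2\epsilon^4$ |
| one old, one new | $2\epsilon^3\pm\epsilon^4$ |
| both new, different $w_j$ | $2\epsilon^5$ |
| both new, same $w_j$, different $v_i$ | $-2\epsilon^4$ |
| both new, same $v_i$ | $2-\epsilon-2\epsilon^4$ |

The event $\Delta\ge0$ means $G(U,U')+G(U,Z)\le0$. For small $\epsilon$, this requires either that $U=U'$, or that all three points are new and one of $U',Z$ shares its $w_j$ with $U$.

The class sizes $n_1=2\ell+3r$ and $n_2=m+3r$ satisfy $n_1/2+n_2=k+r/2$. Take $r=\lfloor\theta k\rfloor$ with $0<\theta\le1/10$, and choose $\ell,m$ so that $n_1/n_2\to\sqrt2$. Both sizes exceed $k/2$ for large $k$. A union bound over the negatives gives

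$$k\,y_2(k,N)\le\frac k2\Big(\frac1{n_1}+\frac1{n_2}\Big)+O\Big(\frac{Nr^2}{k^2}\Big)=\frac{\kappa_2}{1+\theta/2}+O(N\theta^2)+o(1),$$

with absolute implied constants. Take $\theta$ to be a sufficiently small constant multiple of $1/N$. ∎

**Corollary 3.9.** *For a sequence $N_k$, we have $k\,y_2(k,N_k)\to(3+2\sqrt2)/4$ if and only if $N_k\to\infty$.*

*Proof.* Sufficiency is Theorem 3.5. If $N_k\not\to\infty$, it has a constant subsequence, to which Theorem 3.8(iii) applies. ∎

## 4. Concluding Remarks

- Since $\mathcal L_{\rm semi}(\alpha)=\int_0^\alpha P_{\rm sh}(a)\,da$, the yield for $N=1$ is the limiting margin sensitivity of the loss. Its worst-case value lies between $(1-o(1))/k$ and $(\kappa_C+o(1))/k$. A Gaussian approximation of $\Delta$ predicts at least $1/2$, and so can be too large by a factor of order $k$. With $C=2$, the same bounds describe the worst-case accuracy of the nearest-neighbour rule in [6] for laws without ties.

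- Searching through more negatives improves the worst-case yield by a factor of at most $3/2+o(1)$. A distribution-free guarantee that a batch of independent pairs contains a semi-hard triplet requires the number of pairs to grow linearly with $k$. These statements concern all embeddings, and do not assert that training reaches the extremal ones.

- We have not determined the constant for fixed $N$, nor whether $N\to\infty$ is necessary when $C\ge3$. The example in Theorem 3.8(iii) shows that configurations whose distances are all separated by one threshold do not suffice to find the two-class constant.

## References

[1] K. Q. Weinberger, L. K. Saul, Distance metric learning for large margin nearest neighbor classification, J. Mach. Learn. Res. 10 (2009).

[2] F. Schroff, D. Kalenichenko, J. Philbin, FaceNet: a unified embedding for face recognition and clustering, CVPR (2015).

[3] M. Kimura, Edgeworth expansion for semi-hard triplet loss, arXiv preprint (March 2025).

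[4] G. J. Székely, M. L. Rizzo, Energy statistics: a class of statistics based on distances, J. Statist. Plann. Inference 143 (2013).

[5] A. Kowalczyk, O. Chapelle, An analysis of the anti-learning phenomenon for the class symmetric polyhedron, Algorithmic Learning Theory (2005).

[6] K. Bleakley, A. Ramdas, Extreme classification: beating chance with one training example from each class, arXiv:2609.20897.

[7] H. Maehara, Dispersed points and geometric embedding of complete bipartite graphs, Discrete Comput. Geom. 6 (1991).

[8] P. Frankl, H. Maehara, On the contact dimensions of graphs, Discrete Comput. Geom. 3 (1988).

[9] R. David, Karthik C. S., B. Laekhanukit, On the complexity of closest pair via polar-pair of point-sets, arXiv:1608.03245.

[10] R. A. Rankin, The closest packing of spherical caps in $n$ dimensions, Proc. Glasgow Math. Assoc. 2 (1955).

[11] A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM (1994).

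[12] I. Balla, Small codes, arXiv:2305.19047.

[13] G. O. H. Katona, Graphs, vectors and probabilistic inequalities (in Hungarian), Mat. Lapok 20 (1969).

[14] M. Naszódi, A. Polyanskii, Perron and Frobenius meet Carathéodory, arXiv:1901.00540.
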